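\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Robust Stability Criterion\\[2pt]
for Multivariable Interval Control Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\small {\bf Abstract:} Let $B(s),D(s)$ range over $n\times n$ interval
polynomial matrices, let $A(s),C(s)$ be fixed, and suppose that
$\det(BA+DC)$ has constant degree. A theorem of Wang, Wang, Yu and Liu
reduces the Hurwitz stability of such a family to tests with at most $n$
parameters each. We prove it by one extremal choice, followed by a look at
two real linear equations in two unknowns. The proof uses neither the Edge
Theorem, nor the Box Theorem, nor the criterion of Kamal and Dahleh.}

\medskip
{\small {\bf Keywords:} Robust Stability, Interval Polynomial Matrices,
Kharitonov Edges, Testing Sets, Value Sets.}

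\section{Introduction}

When the coefficients of a control system are known only to lie in
intervals, stability has to be verified for a whole family of systems. One
therefore looks for a small subfamily, called a testing set, that decides
the question.

For an interval polynomial, Kharitonov (1978) \cite{khar} found a testing
set with four members. For a polytope of polynomials of constant degree,
the edges form a testing set; this is the Edge Theorem of Bartlett, Hollot
and Huang \cite{bart}. The Box Theorem of Chapellat and Bhattacharyya
\cite{chap} treats a scalar interval plant under a fixed controller, and
needs only segments joining Kharitonov polynomials.

In the multivariable case the characteristic polynomial is a determinant,
so it is no longer affine in the uncertain coefficients. Kokame and Mori
\cite{koka} obtained a testing set for a single interval polynomial matrix.
Proofs by repeated use of the Edge and Box Theorems appear in
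\cite{poly,edge}. For an $n\times n$ interval plant under a fixed
controller, Kamal and Dahleh \cite{kama} gave tests with $2n$ parameters.
Wang, Wang, Yu and Liu \cite{main} lowered this number to $n$, starting
from the result of Kamal and Dahleh and applying the Edge Theorem to each
row. An earlier version of their work is \cite{early}.

This paper gives a direct proof of that result, Theorem~1 of \cite{main}.
The family in question consists of the matrices
\begin{equation}\label{family}
M(s)=B(s)A(s)+D(s)C(s),\qquad B\in{\cal B},\quad D\in{\cal D}.
\end{equation}
Here $A,C$ are fixed real $n\times n$ polynomial matrices. The sets
${\cal B},{\cal D}$ consist of the $n\times n$ matrices whose entries
$b_{jk},d_{jk}$ range independently over given real interval polynomials
${\cal B}_{jk},{\cal D}_{jk}$. The following is assumed throughout.

\medskip
{\bf Assumption A:} The polynomials $\det M(s)$ are nonzero and all have
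the same degree.
\medskip

The assumption in \cite{main} is that the leading coefficient matrix of
$M(s)$ is nonsingular throughout the family, which implies ours.

Section 2 fixes the terminology and proves two standard facts. The theorem
and its proof occupy Section 3, and Section 4 gives an example. Section 5
compares the proof with earlier arguments and credits its ingredients.
Section 6 concludes.

\section{Preliminaries}

{\bf Definition 2.1}\ \ An interval polynomial is a set
${\cal R}=\{\sum_{l=0}^m\rho_ls^l:\ \rho_l^-\le\rho_l\le\rho_l^+\}$. Its
Kharitonov vertex set ${\cal R}^V$ consists of
\[
\begin{aligned}
r_1&=\rho_0^-+\rho_1^-s+\rho_2^+s^2+\rho_3^+s^3+\cdots,&\quad
r_2&=\rho_0^-+\rho_1^+s+\rho_2^+s^2+\rho_3^-s^3+\cdots,\\
r_3&=\rho_0^++\rho_1^-s+\rho_2^-s^2+\rho_3^+s^3+\cdots,&
r_4&=\rho_0^++\rho_1^+s+\rho_2^-s^2+\rho_3^-s^3+\cdots,
\end{aligned}
\]
where the superscripts repeat with period four. Its Kharitonov edge set
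${\cal R}^E$ is the union of the closed segments $[r_1,r_2]$, $[r_2,r_4]$,
$[r_4,r_3]$, $[r_3,r_1]$. In particular ${\cal R}^V\subset{\cal R}^E$.

\medskip
{\bf Definition 2.2}\ \ We call a polynomial stable when it has no zero
with $\operatorname{Re}s\ge0$. Stability of a square polynomial matrix
means stability of its determinant.

\medskip
The first lemma describes the familiar Kharitonov rectangle
\cite{dasg,minn}.

\medskip
{\bf Lemma 1}\ \ For $(u,v)\in[0,1]^2$ put
$r_{u,v}=r_1+u(r_3-r_1)+v(r_2-r_1)$.
\begin{itemize}
\item[(a)] This map sends the square into ${\cal R}$, its sides into
${\cal R}^E$, and its corners into ${\cal R}^V$.
\item[(b)] For each $r\in{\cal R}$ and $\omega\ge0$ there is
$(u,v)\in[0,1]^2$ with $r_{u,v}(i\omega)=r(i\omega)$.
\end{itemize}

Proof:\ \ Part (a) holds because $r_{1,1}=r_4$ and ${\cal R}$ is convex.
For (b), termwise comparison gives
\[
\operatorname{Re}r_1\le\operatorname{Re}r\le\operatorname{Re}r_3,\qquad
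\operatorname{Im}r_1\le\operatorname{Im}r\le\operatorname{Im}r_2
\qquad\mbox{at }s=i\omega .
\]
At this point the even polynomial $r_3-r_1$ is real and the odd polynomial
$r_2-r_1$ is purely imaginary. Choose $u$ to match the real part and $v$ to
match the imaginary part. \hfill$\Box$

\medskip
{\bf Lemma 2}\ \ Let $X$ and $G$ be complex matrices of sizes $n\times2n$
and $2n\times n$. Then $\det(XG)$ is an affine function of any one row of
$X$, and of any one column of $X$, when everything else is fixed.

\medskip
Proof:\ \ For any square matrix $M$, column $p$ and row $q$, one has
$\det(M+pq)=\det M+q\,\operatorname{adj}(M)\,p$. Adding $z$ to row $j$ of
$X$ adds $e_j(zG)$ to $XG$, and adding $z$ to column $k$ adds $z(e_k^TG)$,
where $e_j,e_k$ are standard basis columns. In both cases the determinant
changes linearly in $z$. \hfill$\Box$

\section{Robust Stability Criterion}

We first recall the testing set of \cite{main}. Let ${\cal B}_E$ be the set
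of $B\in{\cal B}$ for which there is a permutation $\sigma$ of
$\{1,\dots,n\}$ with $b_{jk}\in{\cal B}_{jk}^E$ for $k=\sigma(j)$ and
$b_{jk}\in{\cal B}_{jk}^V$ otherwise. Define ${\cal D}_E$ likewise. The
testing set of Kamal and Dahleh is ${\cal B}_E\times{\cal D}_E$. The
smaller set ${\cal BD}$ consists of the pairs
$(B,D)\in{\cal B}_E\times{\cal D}_E$ such that, for some map
$\eta:\{1,\dots,n\}\to\{1,\dots,n\}$,
\[
(b_{jk},d_{jk})\in
\begin{cases}
({\cal B}_{jk}^E\times{\cal D}_{jk}^V)\cup
({\cal B}_{jk}^V\times{\cal D}_{jk}^E),&k=\eta(j),\\
{\cal B}_{jk}^V\times{\cal D}_{jk}^V,&k\ne\eta(j).
\end{cases}
\]

It is convenient to write
\[
X=\begin{pmatrix}B&D\end{pmatrix},\qquad
G=\begin{pmatrix}A\\C\end{pmatrix},\qquad M=XG.
\]
Then $(B,D)\in{\cal BD}$ if and only if
\begin{quote}
$(*)$\ \ every entry of $X$ lies in its Kharitonov edge set, and each row
and each column of $X$ has at most one entry outside its Kharitonov vertex
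set.
\end{quote}
Indeed, the permutations give the condition on columns, and $\eta$ gives
the condition on rows. Conversely, under $(*)$ the positions of the
non-vertex entries of $B$ can be completed to a permutation, and so can
those of $D$. Take $\eta(j)$ to be the column index, within $B$ or $D$, of
the non-vertex entry in row $j$, or $1$ if there is none.

\medskip
{\bf Theorem 1} \cite{main}\ \ Under Assumption A, all matrices
(\ref{family}) are stable if and only if those with $(B,D)\in{\cal BD}$ are
stable.

\medskip
Proof:\ \ Necessity is clear. For sufficiency, suppose that the members
given by ${\cal BD}$ are stable and that some other member is not.

{\em A root on the imaginary axis.} Join a pair in ${\cal BD}$ to an
unstable pair by a segment in the convex set ${\cal B}\times{\cal D}$.
Since the degree is constant, the largest real part of a root of $\det M$
is continuous along the segment, so it vanishes somewhere. Thus some member
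has a root $i\omega$. The coefficients are real, so we may take
$\omega\ge0$.

{\em The extremal choice.} Give each entry of $X$ its own two parameters
$(u,v)$, as in Lemma 1. This defines matrices $X_t(s)$ of the family,
affine in $t\in Q=[0,1]^{4n^2}$. Put
\[
Z=\{(\omega,t)\in\mathbb R\times Q:\
\det\big(X_t(i\omega)G(i\omega)\big)=0\}.
\]
By Lemma 1(b), applied to each entry of the member just found, $Z$ is
nonempty. It is closed. It is also bounded, because the roots of a compact
family of polynomials of constant degree are bounded. Call a coordinate of
$t$ {\em free} if it is neither $0$ nor $1$. Choose $(\omega^*,t^*)\in Z$
with $\omega^*$ as large as possible and, subject to this, with as few free
coordinates as possible.

{\em No row or column of $X$ carries two free coordinates of $t^*$.}
Suppose that one does (the two may belong to the same entry). Let these
coordinates vary as $x,y$, and keep all others as in $t^*$. By Lemma 2, the
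equation defining $Z$ becomes
\begin{equation}\label{linear}
\alpha(\omega)\,x+\beta(\omega)\,y=\gamma(\omega),
\end{equation}
where $\alpha,\beta,\gamma$ are complex polynomials. The real and imaginary
parts of (\ref{linear}) form a real $2\times2$ linear system for $(x,y)$.
At $\omega^*$ it has a solution in the open square $(0,1)^2$.
\begin{itemize}
\item If the system is nonsingular at $\omega^*$, then by Cramer's rule it
still has a solution in $(0,1)^2$ for slightly larger $\omega$. This
contradicts the maximality of $\omega^*$.
\item If it is singular at $\omega^*$, then it has a whole line of
solutions through the given one. This line meets the boundary of the
square, which gives a point $(\omega^*,t)\in Z$ with fewer free
coordinates. This contradicts the choice of $t^*$.
\end{itemize}

Hence, by Lemma 1(a), $X_{t^*}$ satisfies $(*)$. It is therefore given by a
pair in ${\cal BD}$, and yet $\det(X_{t^*}G)$ has the root $i\omega^*$.
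This contradiction proves the theorem. \hfill$\Box$

\medskip
{\bf Remark 1}\ \ Since
${\cal BD}\subset{\cal B}_E\times{\cal D}_E\subset{\cal B}\times{\cal D}$,
the criterion of Kamal and Dahleh, as stated in
\cite[Proposition 1]{main} under Assumption A, is now a corollary.

\medskip
{\bf Remark 2}\ \ The number of columns of $X$ played no role. The same
proof shows that $(*)$ defines a testing set for $XG$ whenever $X$ is an
$n\times N$ interval polynomial matrix, $G$ is a fixed real $N\times n$
polynomial matrix, and Assumption A holds. The case $n=1$ is the Box
Theorem. The case $G=I$ is the criterion for a single interval polynomial
matrix in \cite{poly,edge}.

\section{Illustrative Example}

The following family has exactly one unstable member, which every testing
set must therefore contain. Isolated unstable members are known from the
work of Ackermann, Hu and Kaesbauer \cite{acke} on multilinear families.
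Take $n=2$, $x,y\in[3,5]$, and
\[
B=\begin{pmatrix}s^2+s+x&0\\ \frac12s^2+4&0\end{pmatrix},\quad
D=\begin{pmatrix}s^2+2&0\\ s^2+s+y&0\end{pmatrix},\quad
A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
C=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
The coefficient of $s^2$ in $M$ is a nonsingular matrix, and
\[
\det M=\tfrac12s^4+2s^3+(x+y-4)s^2+(x+y)s+xy-8=\sum_{l=0}^4a_ls^l .
\]
All the $a_l$ are positive. By the Routh--Hurwitz criterion, $M$ is stable
exactly when
\[
a_1a_2a_3-a_1^2a_4-a_0a_3^2=(x-y)^2+\tfrac12(x+y-8)^2
\]
is positive. So the only unstable member is $x=y=4$, where
$\det M=\frac12(s^2+4)(s+2)^2$. Its non-vertex entries are $b_{11}$ and
$d_{21}$. They lie in different rows and different columns of $X$, as $(*)$
requires. For $n=2$, then, it is not enough to let one entry at a time run
along an edge.

\medskip
{\bf Remark 3}\ \ The unstable pair requires $\eta(1)=\eta(2)=1$, so
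Theorem 1 would be false if $\eta$ had to be surjective. The word ``onto''
in the definition of these maps in \cite{main} must be read as ``into''.
That is the wording in \cite{early}, and the example in \cite{main} also
uses non-surjective maps.

\section{Discussions}

The proofs in \cite{main,early} take the criterion of Kamal and Dahleh as
given, and then invoke the Edge or Box Theorem once for each row. The
arguments of \cite{poly,edge} for a single matrix also pass through a chain
of intermediate families, with one of those theorems at each step. A
complete proof along either route includes a proof of the scalar theorems
as well as the iteration. The proof above needs no such theorem and no
intermediate testing sets, because the single point $(\omega^*,t^*)$ meets
all row and column conditions at once. The only facts about roots that it
takes for granted are their continuity and boundedness at constant degree.

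The individual ingredients are classical. The passage to the imaginary axis
is the zero exclusion principle. The rectangle in Lemma 1 goes back to
Dasgupta \cite{dasg} and to Minnichelli, Anagnost and Desoer \cite{minn}.
Affinity of the determinant in rows and columns is the basis of
\cite{poly,edge}. The alternative for (\ref{linear}), in which either the
root can be moved or the parameters can slide to the boundary, is the idea
behind the proof of the Edge Theorem in \cite{bart}. Related rank
conditions are standard for multilinear families; see Kraus, Anderson and
Mansour \cite{krau}. Minimizing the number of free coordinates is the usual
way to obtain a basic solution in linear programming. The contribution here
is to apply these ideas directly to the whole matrix family, at its largest
imaginary root.

\section{Conclusions}

For an interval family $BA+DC$ whose determinant has constant degree, we
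have given a self-contained proof that the set ${\cal BD}$ of Wang, Wang,
Yu and Liu decides Hurwitz stability. The reason is that, if the family has
roots on the imaginary axis, the one of largest frequency is already a root
of a member of the testing set.

\end{document}
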